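# Near-Optimal Algorithms for Convex Finite Sums under $(H_0,H_1)$-Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the dimension-free oracle complexity of minimizing an average $f$ of $n$ nonnegative convex losses with $\|\nabla^2f_i\|\le H_0+H_1f_i$, where $H_0\ge H_1f^*$. Let $R$ bound the initial distance to a minimizer, let $\kappa=H_1R^2\ge1$, and let $\varepsilon\le H_0R^2/100$. When these parameters are known and the initial gap is unrestricted, randomized methods need
$$\widetilde\Theta\Big(\sqrt{nH_0R^2/\varepsilon}+n\kappa^{1/3}+n^{2/5}\kappa^{3/5}\Big)$$
component queries, and deterministic methods need
$$\widetilde\Theta\Big(n\sqrt{H_0R^2/\varepsilon}+n\kappa^{1/2}+n^{2/5}\kappa^{3/5}\Big).$$
Only powers of $\log(en\kappa)$ are hidden. We also prove matching bounds for every gap bound $\Delta_0\ge100\varepsilon$. For large $n$, the $\kappa^{3/5}$ passes over the data that full-gradient methods require therefore drop to $\kappa^{1/3}$, or to $\kappa^{1/2}$ without randomization. The main idea is to start acceleration from a different point for each component and to let the momentum merge these points.

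## 1 Introduction

The curvature of a training loss is often large when the loss is large and small when it is small. The $(H_0,H_1)$-smoothness condition
$$\|\nabla^2f(x)\|\le H_0+H_1\big(f(x)-f^*\big)$$
describes this behavior, and it has been used to explain warmup and the benefits of line search (Vaswani and Babanezhad, 2025; Liu et al., 2025; Alimisis et al., 2025). Lobanov (2026) showed that convex functions of this kind admit acceleration. With $\kappa=H_1R^2$ and no bound on the initial gap, his method needs $O(1+\sqrt{H_0R^2/\varepsilon}+\kappa^{3/5})$ gradients. He also proved that the exponent $3/5$ is optimal for deterministic methods.

The objectives that motivate this theory, including the regression problems in that paper, are averages over data:
$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^nf_i(x).\tag{1}$$
Each gradient of $f$ costs a pass over the data. Under classical smoothness, the optimal methods for (1) sample components and save a factor of $\sqrt n$. This leads to the question we study:

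> *How many component evaluations are needed to minimize a convex finite sum whose curvature grows with the loss?*

One could run the full-gradient method and pay $n\kappa^{3/5}$. One could also give a variance-reduced method the largest curvature on the initial sublevel set, but that curvature can be exponential in $\sqrt\kappa$. The difficulty is that a component which is negligible at one point may dominate the sum a short distance away.

To state the answer, let $\Delta_0\in(0,\infty]$ bound the initial gap, and write
$$S:=\sqrt{\frac{H_0R^2}{\varepsilon}},\qquad \Lambda:=\log\frac{\Delta_0}{\varepsilon},\qquad T:=\min\Big\{\sqrt{n\kappa\Lambda},\ n^{2/5}\kappa^{3/5}\Big\},\qquad \mathcal L:=\log(en\kappa).$$
We consider nonnegative convex components with $\|\nabla^2f_i\|\le H_0+H_1f_i$ and $H_1f^*\le H_0$, in the regime
$$\kappa\ge1,\qquad 0<\varepsilon\le\tfrac1{100}\min\{H_0R^2,\Delta_0\}.\tag{2}$$
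We prove that the dimension-free randomized and deterministic complexities are
$$\boxed{\ N_{\rm rand}=\widetilde\Theta\big(\sqrt n\,S+n\kappa^{1/3}+T\big),\qquad N_{\rm det}=\widetilde\Theta\big(nS+n\kappa^{1/2}+T\big).\ }\tag{3}$$
The notation hides powers of $\mathcal L$ only. The dependence on $\Lambda$ is explicit, which matters because $\Lambda$ can be a power of $\kappa$.

## 2 Related Work and Main Contributions

**Table 1.** Component queries for problem (1). A full gradient counts as $n$ queries.

| Reference | Queries | $H_1>0$? | Randomized? |
|---|---|---|---|
| Nesterov (1983); Woodworth and Srebro (2016) | $\Theta(nS)$ | no | no |
| Allen-Zhu (2017); Woodworth and Srebro (2016) | $\widetilde\Theta(n+\sqrt nS)$ | no | yes |
| Lobanov (2026), applied to $f$ | $O(nS+n\min\{\sqrt\kappa\,\Lambda,\kappa^{3/5}\})$ | yes | no |
| This paper | $\widetilde\Theta(nS+n\kappa^{1/2}+T)$ | yes | no |
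| This paper | $\widetilde\Theta(\sqrt nS+n\kappa^{1/3}+T)$ | yes | yes |

**Generalized smoothness.** Lobanov (2026) treats full-gradient and coordinate oracles, and Podlipnova et al. (2026) develop block methods under a gap-dependent Hessian bound. We borrow Lobanov's normalized initialization, his use of half the acceleration weight, and the shapes of his two hard functions.

Rudomanov et al. (2026a,b) study the oracle complexity of convex $(L_0,L_1)$-smooth functions and of their sums. The second paper is the closest work on finite sums. Its class of components is strictly smaller than ours and has different exponents already for $n=1$. We do not claim to improve the bounds for that subclass.

**Finite sums and ball oracles.** Our inner solver is SVRG with importance sampling (Johnson and Zhang, 2013; Xiao and Zhang, 2014). Our outer loop follows Monteiro and Svaiter (2013), with the momentum damping of Carmon et al. (2022).

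Carmon et al. (2021) minimize the maximum of $n$ Lipschitz convex losses by sampling inside small balls, and they obtain an $n\varepsilon^{-2/3}$ term in both their upper and lower bounds. Our $n\kappa^{1/3}$ term adapts their mechanism. Storing one point per component also appears in Lan and Zhou (2018). Here we use that freedom in the initialization, to remove the initial gap from the accelerated phase.

**Contributions.** The characterization (3) has three consequences.

1. *The initial gap has an additive cost that is sublinear in $n$.* It enters only through $T$, which is the cost of $n$ separate problems of radius $R/\sqrt n$.
2. *For large data sets the exponent $3/5$ becomes $1/3$.* If $n\ge\kappa^{4/9}$, the $H_1$-dependent cost is $\widetilde\Theta(\kappa^{1/3})$ passes, whether or not a gap bound is available.
3. *Access to components helps even without randomness.* If $n\ge\kappa^{1/6}$, a deterministic method lowers this cost to $\widetilde\Theta(\kappa^{1/2})$ passes. Under classical smoothness, no deterministic method improves on the order of full-gradient acceleration.

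## 3 Problem setup

**Assumption 1 (Components).** Each $f_i:\mathbb R^d\to[0,\infty)$ is convex, has a locally Lipschitz gradient, and satisfies $\|\nabla^2f_i(x)\|\le H_0+H_1f_i(x)$ almost everywhere, with $H_0,H_1>0$.

**Assumption 2 (Solution).** The average $f$ has a minimizer $x^*$ with
$$\|x^0-x^*\|\le R,\qquad f(x^0)-f^*\le\Delta_0,\qquad H_1f^*\le H_0.$$

A convex $(H_0,H_1)$-smooth loss satisfies Assumption 1 once a known lower bound is subtracted from it. The condition $H_1f^*\le H_0$ says that $H_0$ also accounts for the curvature left at the solution. It is automatic under interpolation, where $f^*=0$, and otherwise it is met by enlarging $H_0$. Under both assumptions, $f$ is $(2H_0,H_1)$-smooth. The value $\Delta_0=\infty$ means that no gap bound is given.

**Oracle and complexity.** A query $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. A method knows $n,H_0,H_1,R,\Delta_0,\varepsilon$ and may query arbitrary points. An $\varepsilon$-solution is a point with $f(x)-f^*\le\varepsilon$.

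Let $N_{\rm rand}$ be the least $N$ such that, in every dimension, some randomized method with at most $N$ queries finds an $\varepsilon$-solution of every instance with probability at least $2/3$. Define $N_{\rm det}$ in the same way for deterministic methods.

**Normalization.** Replacing $f_i(x)$ by $f_i(x^0+x/\sqrt{H_1})$ preserves $\kappa$, $S$ and $\Lambda$. From now on we assume
$$H_1=1,\qquad x^0=0,\qquad R=\sqrt\kappa\ge1.$$

## 4 Accelerated Algorithms

Set
$$\tau:=\max\{H_0,\varepsilon\},\qquad g_i:=f_i+\tau,\qquad g:=\frac1n\sum_ig_i.$$
Call a function *regular* if it is positive and convex, has a locally Lipschitz gradient, and has Hessian norm at most its own value almost everywhere. Each $g_i$ is regular. Moreover,
$$g(x^*)\le2\tau,\qquad g_i(x^*)\le2n\tau.\tag{4}$$

The method has two phases. The first finds, for each $i$, an *anchor* $x_i$ at which $g_i$ is small. The other components may be exponentially large at $x_i$. The second phase starts each component at its own anchor and merges the anchors while it minimizes.

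### 4.1 Finding the Anchors

Finding each anchor from scratch could cost $\kappa^{3/5}$ queries per component. Algorithm 1 instead passes the auxiliary point $v$ from one component to the next. An expensive component moves $v$ toward $x^*$, so all components share a single distance budget of order $R^2$.

**Algorithm 1: Anchor Search**

Set $\ell=4n\tau$, $\ r=\min\{\Lambda,(\kappa/n)^{1/5}\}$, $\ \bar r=r+\log(3n)$, $\ \eta=\min\{1,\sqrt{n\bar r}/R\}$, and $v=0$. For $i=1,\dots,n$:

1. If $r=\Lambda$, set $x\gets0$. Otherwise, while $g_i(v)>e^r\ell$, update $v\gets v-r\nabla g_i(v)/\|\nabla g_i(v)\|$, and afterwards set $x\gets v$.
2. Set $A\gets R^2/(ne^r\ell)$.
3. While $g_i(x)>\ell$:
   - Set $y\gets(1-\eta)x+\eta v$ and $\lambda\gets\max\{1/(A\eta^2),\,6g_i(y)\}$.
   - Set $z\gets y-\nabla g_i(y)/\lambda$ and $B\gets1/(\eta^2\lambda)$.
   - If $g_i(z)>\ell$, update $v\gets v-\eta B\nabla g_i(z)$ and $A\gets A+\eta B/2$.
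   - If $g_i(z)<g_i(x)$, update $x\gets z$.
4. Set $x_i\gets x$.

Return $x_1,\dots,x_n$ and $v$.

**Proposition 1 (Anchors).** *Under Assumptions 1 and 2 and condition (2), Algorithm 1 makes $O(T+n\mathcal L+\sqrt{n\kappa\mathcal L})$ queries. Its output satisfies*
$$g_i(x_i)\le4n\tau,\qquad\|x_i-x^*\|\le3R,\qquad\|v-x^*\|^2\le3R^2.\tag{5}$$

### 4.2 Merging the Anchors

The second phase uses a local step with a parameter $q$. The choice $q=1$ gives a gradient step, and $q=n$ gives a longer step computed by sampling.

**Lemma 2 (Local step).** *Let $G=\frac1n\sum_iG_i$ with regular $G_i$. Let $\widehat\lambda>0$, $q\in\{1,n\}$, and $\mu=\max\{\widehat\lambda,6G(0)/q\}$. One can compute a vector $s$, the gradient $\nabla G(s)$, and a number $\lambda\ge\mu$ such that*
$$\|s\|\le1,\qquad\|\nabla G(s)+\lambda s\|\le\tfrac\lambda2\|s\|,\qquad\text{and}\qquad\big(\lambda=\mu\ \text{ or }\ \|s\|\ge\tfrac12\big).\tag{6}$$
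*For $q=1$, the pair $s=-\nabla G(0)/\mu$, $\lambda=\mu$ works and costs $2n$ queries. For $q=n$, the expected cost is $O(n\log(2n))$.*

**Algorithm 2: Accelerated Method with Separate Starting Points**

The input is $q\in\{1,n\}$ and points $x_1,\dots,x_n,v$ satisfying (5). Set $A=R/(12n\tau)$ and $h=\min\{R^{-2/3},\sqrt q/(11R)\}$. While $A<8R^2/\varepsilon$:

1. Set $\eta\gets\min\{h,\sqrt{q/(A\tau)}\}$ and $y_i\gets(1-\eta)x_i+\eta v$ for all $i$.
2. Obtain $(s,\lambda)$ from Lemma 2 with $G_i(\cdot)=g_i(y_i+\cdot)$ and $\widehat\lambda=1/(A\eta^2)$.
3. Set $z_i\gets y_i+s$ for all $i$, and $B\gets1/(\eta^2\lambda)$.
4. Update $v\gets v-\eta B\nabla G(s)$ and, for all $i$,
$$x_i\gets\frac{(A-(1-\eta)B)\,x_i+Bz_i}{A+\eta B}.$$
5. Update $A\gets A+\eta B$.

Return $x_1$.

**Theorem 3 (Upper bounds).** *Under Assumptions 1 and 2 and condition (2), Algorithm 1 followed by Algorithm 2 returns an $\varepsilon$-solution. With $q=1$, the method is deterministic and its number of queries is*
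$$\boxed{\,O\big(nS+\mathcal L\,n\sqrt\kappa+T\big).\,}$$
*With $q=n$, its expected number of queries is*
$$\boxed{\,O\Big(\log(2n)\big[\sqrt n\,S+\mathcal L\,(n\kappa^{1/3}+\sqrt{n\kappa})\big]+T\Big).\,}$$

**Proof sketch.** The usual potential argument applies convexity to each component separately, so it remains valid when the points $x_i$ differ. The update also keeps every vector $A(x_i-x_j)$ constant. Growth of $A$ therefore reduces the objective and the disagreement together. Because the anchors already have small values, the $H_1$-dominated regime lasts for only $O(\mathcal L)$ doublings of $A$, whatever the initial gap. Appendix A gives the full proof.

## 5 Lower Bounds

The lower bounds place no span condition or norm restriction on the queries.

**Theorem 4 (Lower bounds).** *For the class defined by Assumptions 1 and 2, under condition (2),*
$$N_{\rm rand}=\Omega\Big(\sqrt n\,S+\frac{n\kappa^{1/3}}{\mathcal L^{4/3}}+\frac T{\mathcal L^{6/5}}\Big),\qquad N_{\rm det}=\Omega\Big(nS+\frac{n\sqrt\kappa}{\mathcal L^{2}}+\frac T{\mathcal L^{6/5}}\Big).$$

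Appendix B gives the proof. Every hard component has infimum zero, so it is $(H_0,H_1)$-smooth relative to its own optimal value.

**Corollary 5 (Optimal complexity).** *For the same class, under condition (2), the characterization (3) holds up to a factor $O(\mathcal L^2)$ in each direction.*

*Proof.* If $\kappa\le n$, then $\sqrt{n\kappa}\le n$. If $\kappa>n$, then $\sqrt{n\kappa}\le T$, because $\Lambda\ge1$. Stop the randomized method after three times the bound on its expected cost, and apply Markov's inequality. The claim follows from Theorems 3 and 4. ∎

## 6 Discussion and Future Work

Consider a method that accesses only $f$ and $\nabla f$, at a cost of $n$ per query. Apply Theorem 4 to a single component repeated $n$ times. Without a gap bound, such a method pays $\widetilde\Omega(n\kappa^{3/5})$, even if it is randomized. For constant $S$ and $n\ge\kappa^{4/9}$, the three access models thus have three different exponents in the number of passes: $3/5$, $1/2$ and $1/3$.

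The method also has a distributed interpretation. A worker holding $f_i$ can run the $i$-th pass of Algorithm 1 with a private copy of $v=0$, and the proof of Proposition 1 gives the same guarantee for its anchor. Algorithm 2 with $q=1$ and $v=0$ then needs $O(S+\mathcal L\sqrt\kappa)$ averaging rounds. All work caused by the initial gap is local.

Our algorithms use the problem parameters and a lower bound on each loss. The lower bounds require large dimension. We leave open the exact logarithmic factors and the complexity when $H_1$ varies across components.

## 7 Conclusion

We determined, up to logarithms and in the regime (2), the randomized and deterministic complexity of convex finite sums under Assumptions 1 and 2. The problem separates into lowering each loss and making the components agree. Only the first task depends on the initial gap, and only the second benefits from randomization.

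# Appendix

## A Missing Proofs: The Upper Bounds

**Proof outline.** We first bound the growth of a regular function and prove one inequality that serves both algorithms. We then analyze the local step, the anchor search and the merging phase, in that order.

### A.1 Two Basic Estimates

Translates and averages of regular functions are regular.

**Lemma 6 (Growth).** *If $G$ is regular, then $\|\nabla G(x)\|\le G(x)$. Consequently, $G(y)\le e^{\|y-x\|}G(x)$, and $\nabla G$ is $e^\rho G(x)$-Lipschitz on the ball of radius $\rho$ about $x$.*

*Proof.* Assume $\nabla G(x)\ne0$, and let $\varphi(t)=G(x-t\nabla G(x)/\|\nabla G(x)\|)$. Then $\varphi''\le\varphi$ almost everywhere. As long as $\varphi'<0$,
$$\big((\varphi')^2-\varphi^2\big)'=2\varphi'(\varphi''-\varphi)\ge0.$$
Suppose that $\varphi'(0)^2-\varphi(0)^2=c^2$ with $c>0$. Then $\varphi'\le-c$ on $[0,\infty)$, which contradicts $\varphi>0$. Thus $\log G$ is $1$-Lipschitz, and the other claims follow. ∎

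For a tuple $X=(x_1,\dots,x_n)$, define
$$\mathcal F(X):=\frac1n\sum_{i=1}^n\big(g_i(x_i)-g_i(x^*)\big).$$
This quantity can be negative. The next lemma does not use the optimality of $x^*$, so it also applies to a single component.

**Lemma 7 (One step).** *Let $0<\eta\le1$, $z_i=(1-\eta)x_i+\eta v+s$, and $u=\frac1n\sum_i\nabla g_i(z_i)$. Suppose that $\|u+\lambda s\|\le\frac\lambda2\|s\|$ for some $\lambda>0$. With $B=1/(\eta^2\lambda)$ and $v^+=v-\eta Bu$,*
$$\tfrac12\|v^+-x^*\|^2\le\tfrac12\|v-x^*\|^2-B\big[\mathcal F(Z)-(1-\eta)\mathcal F(X)\big]-\frac{3\|s\|^2}{8\eta^2}.\tag{7}$$

*Proof.* For each $i$,
$$\eta(v-x^*)+s=(1-\eta)(z_i-x_i)+\eta(z_i-x^*).$$
The left side does not depend on $i$. Take the inner product with $\nabla g_i(z_i)$, use convexity, and average over $i$:
$$\eta\langle u,v-x^*\rangle\ge\mathcal F(Z)-(1-\eta)\mathcal F(X)-\langle u,s\rangle.$$
Squaring the hypothesis gives
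$$-\langle u,s\rangle\ge\frac{\|u\|^2}{2\lambda}+\frac{3\lambda}8\|s\|^2.$$
Substitute both bounds into the identity
$$\tfrac12\|v^+-x^*\|^2-\tfrac12\|v-x^*\|^2=-B\eta\langle u,v-x^*\rangle+\frac{B\|u\|^2}{2\lambda}.\qquad∎$$

### A.2 Proof of Lemma 2

**Case $q=1$.** Lemma 6 gives $\|s\|\le1/6$ and
$$\|\nabla G(s)+\mu s\|=\|\nabla G(s)-\nabla G(0)\|\le eG(0)\|s\|\le\tfrac\mu2\|s\|.$$

**Case $q=n$: a sufficient accuracy.** Let $s^*$ minimize $P=G+\frac\mu2\|\cdot\|^2$ over the unit ball. Then $\nabla G(s^*)+\lambda^*s^*=0$ for some $\lambda^*\ge\mu$, and $\lambda^*=\mu$ unless $\|s^*\|=1$.

On the unit ball, $\nabla G$ is Lipschitz with constant $eG(0)\le n\mu/2$. Suppose that
$$\|s\|\le1,\qquad\|s-s^*\|\le\|s^*\|/(8n).\tag{8}$$
Then $\|s\|\ge\frac78\|s^*\|$, and
$$\|\nabla G(s)+\lambda^*s\|\le\big(\tfrac{n\mu}2+\lambda^*\big)\|s-s^*\|\le\tfrac3{16}\lambda^*\|s^*\|\le\tfrac12\lambda^*\|s\|.$$
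So $(s,\lambda^*)$ satisfies (6).

Given $s$ and $\nabla G(s)$, finding an admissible $\lambda$, or deciding that none exists, means solving a scalar quadratic inequality. It therefore suffices to achieve (8) with probability $1/2$ in $O(n\log(2n))$ queries, and to repeat until an admissible $\lambda$ exists.

**Case $q=n$: sampling.** We include the standard SVRG argument because smoothness here is only local. One pass gives the probabilities $p_i=G_i(0)/(nG(0))$. Put
$$P_i=\frac{G_i}{np_i}+\frac\mu2\|\cdot\|^2,\qquad\text{so that}\qquad P=\sum_ip_iP_i.$$
On the ball of radius $3$, each $\nabla P_i$ is Lipschitz with constant $e^3G(0)+\mu\le\Gamma:=5n\mu$. Define
$$D_i(s)=P_i(s)-P_i(s^*)-\langle\nabla P_i(s^*),s-s^*\rangle\ge0,\qquad D=\sum_ip_iD_i.$$
For $\|s\|\le1$, the point $s-\nabla D_i(s)/\Gamma$ has norm at most $3$. The descent inequality at that point gives $\|\nabla D_i(s)\|^2\le2\Gamma D_i(s)$.

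An epoch starts at a point $w$ of the unit ball and computes $\nabla P(w)$. From $s_0=w$ it makes $250n$ steps
$$s_{t+1}=\Pi\Big(s_t-\gamma\big[\nabla P_i(s_t)-\nabla P_i(w)+\nabla P(w)\big]\Big),\qquad i\sim p,\quad\gamma=\frac1{10\Gamma},$$
where $\Pi$ projects onto the unit ball. Since $s^*=\Pi(s^*-\gamma\nabla P(s^*))$ and $\Pi$ is nonexpansive,
$$\mathbb E_i\|s_{t+1}-s^*\|^2\le\|s_t-s^*\|^2-2\gamma D(s_t)+4\gamma^2\Gamma\big(D(s_t)+D(w)\big).$$

Sum over the epoch, and use $\|w-s^*\|^2\le2D(w)/\mu$ and $250n\gamma=5/\mu$. The average $w^+$ of $s_0,\dots,s_{250n-1}$ then satisfies $\mathbb ED(w^+)\le D(w)/2$.

Start from $w=0$, where $D(0)\le\frac\Gamma2\|s^*\|^2$. After $k$ epochs,
$$\mathbb E\|w-s^*\|^2\le5n2^{-k}\|s^*\|^2.$$
Once $2^k\ge640n^3$, Markov's inequality gives (8) with probability at least $1/2$. ∎

### A.3 Proof of Proposition 1

By (4), $g_i(x^*)\le\ell/2$ for every $i$.

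**Step 1: Starting points.** If $r=\Lambda$, then
$$g_i(0)\le n(2\tau+\Delta_0)\le e^r\ell.$$
Otherwise, consider a normalized step with direction $\nu=\nabla g_i(v)/\|\nabla g_i(v)\|$. Lemma 6 gives $g_i(x^*+r\nu)\le e^r\ell<g_i(v)$. By convexity, $\langle\nu,v-x^*\rangle\ge r$, so the step decreases $\|v-x^*\|^2$ by at least $r^2$.

In both cases, line 3 starts with $g_i(x)\le e^r\ell$.

**Step 2: Decrease within one component.** Write $F(x)=g_i(x)-g_i(x^*)$ and
$$\Phi=AF(x)+\tfrac12\|v-x^*\|^2.$$
Consider an iteration of line 3 other than the last. Both $g_i(x)$ and $g_i(z)$ exceed $\ell$, so $F\ge g_i/2>\ell/2$ at both points.

By Lemma 2, inequality (7) applies to this single component. Since $B\le A$ and $F(x^+)=\min\{F(x),F(z)\}$,
$$\begin{aligned}B\big[F(z)-(1-\eta)F(x)\big]&=\eta BF(z)+(1-\eta)B\big(F(z)-F(x)\big)\\&\ge\eta BF(z)+A\big(F(x^+)-F(x)\big).\end{aligned}$$
With $A^+=A+\eta B/2$, this yields
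$$\Phi^+\le\Phi-\tfrac12\eta BF(z).\tag{9}$$

**Step 3: The shared budget.** Outside line 3, define $\Phi=\frac12\|v-x^*\|^2$. Initially $\Phi\le R^2/2$.

Entering the loop adds at most $Ae^r\ell=R^2/n$ to $\Phi$. The last iteration leaves $v$ unchanged, so leaving the loop only removes a positive term. Hence $0\le\Phi\le3R^2/2$ throughout, and all decreases of $\Phi$ add up to at most $3R^2/2$. In particular, $\|v-x^*\|^2\le3R^2$.

Each candidate point satisfies
$$\|z-x^*\|\le(1-\eta)\|x-x^*\|+\eta\sqrt3R+1.$$
By induction, $\|x-x^*\|\le\sqrt3R+1/\eta$. This is at most $3R$, because $1/\eta\le R$. Together with the stopping rule, this proves (5).

**Step 4: Counting.** Apart from $O(n)$ initial and final queries, there are three kinds of steps, each costing $O(1)$ queries.

- *Normalized steps.* These occur only if $r=(\kappa/n)^{1/5}<\Lambda$. There are at most $3R^2/r^2=3T$ of them.
- *Iterations with $\lambda=1/(A\eta^2)$.* Each multiplies $A$ by $1+\eta/2$. The bound on $\Phi$ gives $A\le3R^2/\ell$. Hence there are at most $3\bar r/\eta$ such iterations per component.
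- *Iterations with $\lambda=6g_i(y)$.* Here $\lambda\le6e\,g_i(z)\le34F(z)$. By (9), $\Phi$ decreases by at least $1/(68\eta)$. There are at most $102R^2\eta$ such iterations in total.

With our choice of $\eta$, the total is $O(T+n\bar r+R\sqrt{n\bar r})$. We have $R\sqrt{nr}=T$. Also $nr\le n+T$, because $r\le\max\{1,\kappa/n\}$. Since $\bar r=r+O(\mathcal L)$, the claimed count follows. ∎

### A.4 Proof of Theorem 3

**Step 1: The points merge.** In Algorithm 2 we have $B\le A$, so the update of $x_i$ is a convex combination. Since $z_i-z_j=(1-\eta)(x_i-x_j)$,
$$A^+(x_i^+-x_j^+)=A(x_i-x_j).$$
Let $\delta=\max_{i,j}\|x_i-x_j\|$. Initially $\delta\le6R$, so at every iteration
$$A\delta\le\frac{R^2}{2\tau}.\tag{10}$$
Applying Lemma 6 to each component gives
$$g(x^*)\le g(x_1)\le e^\delta\big(g(x^*)+\mathcal F(X)\big).\tag{11}$$
Therefore $\mathcal F(X)\ge-\delta g(x^*)\ge-2\tau\delta$, and by (10),
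$$A\mathcal F(X)\ge-R^2.\tag{12}$$

**Step 2: The potential.** Let $\Phi=A\mathcal F(X)+\frac12\|v-x^*\|^2$. By (5), initially
$$\Phi\le R/3+3R^2/2\le2R^2.$$
Convexity gives
$$A^+\mathcal F(X^+)\le A\mathcal F(X)+B\big[\mathcal F(Z)-(1-\eta)\mathcal F(X)\big].$$
Adding (7) and using (12), we obtain
$$\Phi^+\le\Phi-\frac{3\|s\|^2}{8\eta^2},\qquad-R^2\le\Phi\le2R^2.\tag{13}$$

**Step 3: Accuracy.** At termination, (13) gives $\mathcal F(X)\le\varepsilon/4$, and (10) gives $\delta\le\varepsilon/(16\tau)\le1/16$. By (11),
$$f(x_1)-f^*\le2\tau(e^\delta-1)+e^\delta\varepsilon/4\le\varepsilon.$$

**Step 4: Long steps.** By (13), the number of iterations with $\|s\|\ge1/2$ is at most $32R^2h^2\le32R^{2/3}$.

**Step 5: Short steps increase $A$.** In every other iteration, $\lambda=\max\{\widehat\lambda,6G(0)/q\}$. We claim that $\lambda\le68\widehat\lambda$.

Inequality (7) implies
$$B\mathcal F(Z)\le\tfrac12\|v-x^*\|^2+(1-\eta)B\mathcal F(X)\le3R^2.$$
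For the last bound, use (13) when $\mathcal F(X)\ge0$, and use (12) and (13) otherwise. Hence $\mathcal F(Z)\le3R^2\eta^2\lambda$.

If $\lambda=6G(0)/q$, then Lemma 6 and $\eta\le\sqrt q/(11R)$ give
$$q\lambda\le6e\,G(s)\le17\big(2\tau+3R^2\eta^2\lambda\big)\le34\tau+\tfrac12q\lambda.$$
So $\lambda\le68\tau/q$. The choice of $\eta$ ensures $\tau/q\le\widehat\lambda$, which proves the claim. Every short step therefore satisfies $A^+\ge A(1+\eta/68)$.

**Step 6: Counting.** A short step with $\eta=h$ requires $A\le q/(\tau h^2)$. This threshold exceeds the initial weight by a factor that is at most polynomial in $n$ and $R$. There are thus $O(\mathcal L/h)$ such steps.

A short step with $\eta<h$ increases $\sqrt A$ by at least $\sqrt{q/\tau}/200$. There are $O(1+R\sqrt{\tau/(q\varepsilon)})$ such steps.

Since $R\sqrt{\tau/\varepsilon}=\max\{S,\sqrt\kappa\}$, the number of iterations is always
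$$O\Big(S/\sqrt q+\mathcal L\big(\kappa^{1/3}+\sqrt{\kappa/q}\big)\Big).$$
Multiply by the cost in Lemma 2, which bounds the conditional expected cost of each iteration. Adding the cost in Proposition 1 completes the proof. ∎

## B Proof of the Lower Bounds

**Proof outline.** We first prove a bound of order $n$, which covers the cases where a chain below would be too short. We then reduce arbitrary queries to a process that reveals one coordinate at a time. One chain distributed among the components gives all terms except $T$. A separate chain in each component gives $T$.

Throughout, let
$$\chi(u)=H_0(\cosh u-1),$$
and define $t>0$ by $\chi(t)=4\varepsilon$. Then $\sinh(t/2)=\sqrt2R/S$. Since $S\ge10$,
$$t\le R,\qquad t=O(\mathcal L),\qquad t(1+t)=O(R/S).\tag{14}$$
We also use, for $u>0$,
$$1\le(\log\chi)'(u)=\coth(u/2)\le1+2/u.\tag{15}$$

### B.1 A Bound of Order $n$

Work on the real line, and draw $b\in\{-t,t\}$ uniformly. For $n\ge2$, place the functions
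$$\tfrac12nH_0e^{x-b}\qquad\text{and}\qquad\tfrac12nH_0e^{b-x}$$
at two distinct random indices. Let all other components be zero.

Then $f=H_0\cosh(x-b)$, both assumptions hold, and the initial gap is $4\varepsilon$. Every $\varepsilon$-solution has the sign of $b$. A method with $N$ queries finds a nonzero component with probability at most $2N/n$. Its success probability is therefore at most $1/2+2N/n$, which forces $N\ge n/12$.

For $n=1$, the instance $\chi(x-b)$ shows that one query is necessary. Thus
$$N_{\rm det}\ge N_{\rm rand}=\Omega(n).\tag{16}$$

### B.2 From Chains to Arbitrary Queries

We use random rotations as in Woodworth and Srebro (2016). Distant queries are masked by a radial function, a device also used by Diakonikolas and Guzmán (2020).

Fix a sufficiently large absolute constant $c_0$, and put $R'=R/(5c_0)$. A *template* is a family of convex functions $g_i:\mathbb R^M\to[\tau_0,\infty)$, where $0<\tau_0\le H_0$, with two properties:

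- The gradients are locally Lipschitz, and $\|\nabla^2g_i\|\le c_0^2g_i$ almost everywhere.
- All the $g_i$ equal $\tau_0$ at a common point $\xi^*$ with $\|\xi^*\|\le R'$.

The *gap* of the template is $\frac1n\sum_ig_i-\tau_0$. By Lemma 6 after rescaling, each $\log g_i$ is $c_0$-Lipschitz.

**The instance.** Let $U$ be uniform on $[1/2,3/2]$, and define
$$\Psi(p,w)=\mathbb E\max\{Up,w\},\qquad\omega(x)=\frac{\tau_0\cosh(2c_0\|x\|)}{2\cosh(2c_0R')}.$$
For $V\in\mathbb R^{d\times M}$ with orthonormal columns, set
$$f_i(5c_0x)=\Psi\big(g_i(V^\top x),\omega(x)\big)-\tau_0.\tag{17}$$

The function $\Psi$ is convex, nondecreasing in both arguments, and at least $\max\{p,w\}$. It equals $p$ when $w\le p/2$, and it equals $w$ when $w\ge3p/2$. Moreover, $\Psi(p,w)=p\,\vartheta(w/p)$, where $\vartheta''$ is the indicator of $[1/2,3/2]$.

By the chain rule and homogeneity, the Hessian in $x$ of the right side of (17) has norm at most
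$$4c_0^2\Psi+\frac{(3c_0w)^2}{p}\mathbf 1_{\{w\le3p/2\}}\le18c_0^2\Psi.$$
Hence $\|\nabla^2f_i\|\le\tau_0+f_i$, and Assumption 1 holds.

All the $f_i$ vanish at $5c_0V\xi^*$, a point of norm at most $R$. The value $f(0)$ equals the template gap at $0$, and $f(5c_0x)$ is at least the template gap at $V^\top x$.

Finally, $g_i(V^\top x)\le\tau_0e^{c_0(\|x\|+R')}$. So there is a radius $\bar R$, independent of $d$ and $V$, beyond which the right side of (17) equals $\omega(x)-\tau_0$ and exceeds $\varepsilon$. We describe queries and outputs in the variable $x$ of (17).

**Reveal rules.** Each template below comes with a threshold $\alpha>0$ and a rule that maintains a set of revealed coordinates. The rule depends only on the queried indices and on randomness independent of $V$.

On a query to component $i$, the rule may reveal one more coordinate. It then names a function $\widehat g$ of the revealed coordinates. This function must equal $g_i$ on the open set where $|\xi_j|<\alpha$ for every coordinate $j$ that was unrevealed before the query.

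In the *simulated run*, a query with $\|x\|\le\bar R$ is answered from (17) with $\widehat g$ in place of $g_i$. Other queries are answered from $\omega-\tau_0$.

**Lemma 8 (Simulation).** *Fix a query budget $N$, draw $V$ uniformly, and let $d$ be sufficiently large. With probability at least $0.99$, the simulated and real runs coincide, and the output $x$ either has $\|x\|>\bar R$ or satisfies $|(V^\top x)_j|<\alpha$ for all unrevealed $j$.*

*Proof.* The simulated history depends on $V$ only through its revealed columns. Condition on these columns and on all other randomness. The next point is then fixed, and each unrevealed column is uniform on a unit sphere in a subspace of dimension at least $d-M$.

If the point has norm at most $\bar R$, Chebyshev's inequality bounds the probability of $|(V^\top x)_j|\ge\alpha$ by $\bar R^2/(\alpha^2(d-M))$. Take a union bound over the $M$ columns, the $N$ queries and the output. Outside this event, every simulated value and gradient is correct. ∎

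### B.3 One Chain Distributed among the Components

This template combines the hyperbolic-cosine chain of Lobanov (2026) with hidden links, as in Woodworth and Srebro (2016) and Carmon et al. (2021).

**Step 1: Construction.** Let $m\ge20$, and let $I_2,\dots,I_m\subseteq\{1,\dots,n\}$ each have at least $p\ge1$ elements. Put
$$\beta=\frac{R'}{\sqrt m},\qquad\delta=\frac\beta{4(1+t)},\qquad\alpha=\frac\delta{4m}.$$
Define the links $\ell_k(\xi)=(\xi_{k-1}-\xi_k-2\alpha)_+$ for $2\le k\le m$, and set
$$\rho_i(\xi)=\frac12\Big(\sum_{k:\,i\in I_k}\ell_k(\xi)^2\Big)^{1/2},\qquad g_i(\xi)=H_0+\chi\big(t(1-\xi_1/\beta)\big)+\chi\big(\rho_i(\xi)\big).$$
Assume that at least one of the following conditions holds:
$$\text{(a)}\ \ m\le\frac{R'\sqrt{p/n}}{16t(1+t)},\qquad\qquad\text{(b)}\ \ m^{3/2}\le\frac{R'}{16(1+t)(t+\log n)}.$$
Either one implies $t\le\beta$.

The function $w\mapsto\chi(\|w_+\|)$ is convex, has a locally Lipschitz gradient, and has Hessian norm at most $H_0\cosh\|w_+\|$. Half of the difference operator has norm at most one. Hence $\|\nabla^2g_i\|\le2g_i$.

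This is therefore a template with $\tau_0=H_0$ and $\xi^*=(\beta,\dots,\beta)$. Its gap at $0$ is $4\varepsilon\le\Delta_0$.

**Step 2: The gap exceeds $\varepsilon$ when $|\xi_m|<\alpha$.** If $\xi_1\le\delta$, then (15) gives
$$\chi\big(t(1-\xi_1/\beta)\big)\ge e^{-1/4}\big(\tfrac34\big)^2\chi(t)>\varepsilon.$$
If $\xi_1>\delta$, telescoping gives $\sum_k\ell_k\ge\delta/2$. Therefore
$$\frac1n\sum_i\rho_i^2\ge\frac{p\delta^2}{16nm},\qquad\max_i\rho_i\ge\frac\delta{4m}.$$

Under (a), the first quantity is at least $t^2$. The function $u\mapsto\chi(\sqrt u)$ is convex and increasing, so the gap is at least $\chi(t)=4\varepsilon$.

Under (b), the second quantity is at least $t+\log n$. By (15), the gap is at least $\chi(t+\log n)/n\ge4\varepsilon$.

**Step 3: Reveal rule.** Coordinate $1$ is revealed at the start. In stage $k<m$, coordinates $1,\dots,k$ are revealed. A query to an index in $I_{k+1}$ reveals coordinate $k+1$ and ends the stage.

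During stage $k$, let $\widehat g$ be $g_i$ with the links $\ell_{k+2},\dots,\ell_m$ deleted. These links vanish when the unrevealed coordinates are smaller than $\alpha$ in absolute value, so the rule is valid. Once all coordinates are revealed, take $\widehat g=g_i$.

**Step 4: Randomized methods.** Let the $I_k$ be independent uniform singletons, so that $p=1$. Conditionally on the past, each stage needs at least $n/2$ queries with probability at least $1/2$.

By the Azuma–Hoeffding inequality, finishing all stages needs at least $n(m-1)/8$ queries with probability at least $1-e^{-(m-1)/8}\ge0.9$. By Lemma 8 and Step 2, a method with a smaller budget fails with probability at least $0.89$. By averaging, the same is true on some fixed instance.

Choose the largest $m$ allowed by (a), or by (b). If that value is below $20$, use (16) instead. With (14), the two choices give
$$N_{\rm rand}=\Omega(\sqrt n\,S),\qquad N_{\rm rand}=\Omega\big(n\kappa^{1/3}/\mathcal L^{4/3}\big).\tag{18}$$

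**Step 5: Deterministic methods.** Choose the sets during the simulated run. Let $I_{k+1}$ consist of all indices other than those used in the first $\lfloor n/2\rfloor$ queries of stage $k$. This also defines the sets for stages that are unfinished or never reached. The choice is consistent with the answers already given. We may take $p=\lceil n/2\rceil$, and each completed stage uses at least $n/2$ queries.

The simulated history still depends only on revealed columns, so the proof of Lemma 8 applies unchanged. Fix one $V$ in its good event, together with the resulting sets. On this fixed instance, the method fails unless it makes at least $n(m-1)/2$ queries.

Condition (a), together with (14) and (16), now gives
$$N_{\rm det}=\Omega\Big(\frac{nR}{t(1+t)}\Big)=\Omega\big(nS+n\sqrt\kappa/\mathcal L^2\big).\tag{19}$$

### B.4 A Separate Chain in Each Component

We use a weighted maximum with a linear-to-exponential profile, following the gap-free construction of Lobanov (2026). We smooth it by a multiplicative counterpart of the local infimal convolution of Guzmán and Nemirovski (2015).

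**Lemma 9 (Multiplicative smoothing).** *Let $P:\mathbb R^m\to[1,\infty)$ be convex, and suppose that $\log P$ is $1$-Lipschitz. Define*
$$J(\xi)=\min_{\|u\|<1}\frac{P(\xi-u)^2}{1-\|u\|^2}.$$
*Then $J$ is convex, has a locally Lipschitz gradient, and satisfies $\|\nabla^2J\|\le CJ$ almost everywhere for an absolute constant $C$. Moreover, $\max\{1,e^{-2}P^2\}\le J\le P^2$. Every minimizer $u$ satisfies $\|u\|<2/3$ and*
$$\frac u{1-\|u\|^2}\in\frac{\partial P(\xi-u)}{P(\xi-u)}.\tag{20}$$

*Proof.* On the positive quadrant, $(p,w)\mapsto p^2/w$ is convex, increasing in $p$ and decreasing in $w$. The minimized expression is therefore jointly convex in $(\xi,u)$, and $J$ is convex.

The expression diverges as $\|u\|\to1$, so the minimum is attained. Its optimality condition is (20). The right side of (20) has norm at most one, which forces $\|u\|<2/3$.

The upper bound on $J$ follows by taking $u=0$. The lower bounds follow from $P(\xi-u)\ge\max\{1,P(\xi)/e\}$.

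For a minimizer $u$ at $\xi$ and any $\|w\|\le1/6$, the candidate $u+w$ gives
$$J(\xi+w)\le J(\xi)\,\frac{1-\|u\|^2}{1-\|u+w\|^2}.$$
The right side is smooth in $w$, equals $J(\xi)$ at $w=0$, and has Hessian norm at most $CJ(\xi)$. Thus $J$ is both convex and locally semiconcave. Its gradient is therefore locally Lipschitz, with the stated Hessian bound. ∎

**Step 1: Construction.** Put $b=R'/(\mathcal L\sqrt n)$. If $b<60$, then
$$T\le n(\kappa/n)^{3/5}=O(n\mathcal L^{6/5}),$$
and (16) already gives the required bound. Otherwise, set
$$r=\min\{\Lambda,b^{2/5}\},\qquad\sigma=(b^2/r)^{1/4},\qquad m=\lfloor r\sigma^2/60\rfloor,\qquad\tau_0=\min\{H_0,\varepsilon\}.$$
Then $\sigma\ge\max\{3,r\}$, $\ m\ge b\sqrt r/120$, and $\varepsilon/\tau_0\le R^2$. Define
$$\phi(z)=\begin{cases}1+\sigma-z,&z\le\sigma,\\ e^{\sigma-z},&z>\sigma,\end{cases}\qquad w_k=\frac{2e}\sigma\sqrt{\frac\varepsilon{\tau_0}}\;e^{3(m-k)/\sigma^2},$$
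and, for $1\le k\le m$,
$$P_k(\xi)=\max\Big\{1,\ \max_{j\le k}w_j\phi(\xi_j)\Big\}.$$

The function $\phi$ is convex and $|\phi'|\le\phi$, so Lemma 9 applies to $P_k$. Let $J_k$ be its smoothing, which depends only on $\xi_1,\dots,\xi_k$. On $n$ disjoint blocks $\xi^{(1)},\dots,\xi^{(n)}\in\mathbb R^m$, set
$$g_i=\tau_0J_m(\xi^{(i)}).$$

**Step 2: Radius and gap.** We have $\log w_1\le\log(2R)+r$. Hence every $g_i$ equals $\tau_0$ at the point $\xi^*$ whose coordinates all equal $\sigma+r+\log(2R)$. This number is at most $3\sigma\mathcal L$, so
$$\|\xi^*\|^2\le9nm\sigma^2\mathcal L^2\le nr\sigma^4\mathcal L^2=R'^2.$$
The family is therefore a template. Since $\Lambda\ge\log100$, its initial gap is at most
$$\tau_0P_m(0)^2\le4e^2\big(\tfrac43\big)^2\varepsilon\,e^{6m/\sigma^2}\le53\,\varepsilon\,e^{\Lambda/10}\le\Delta_0.$$

Put $\alpha=1/\sigma$. If $|\xi_m^{(i)}|<\alpha$, then $P_m(\xi^{(i)})\ge w_m\sigma$, and Lemma 9 gives
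$$g_i-\tau_0\ge4\varepsilon-\tau_0\ge3\varepsilon.\tag{21}$$

**Step 3: Reveal rule.** We claim that $J_m(\xi)=J_k(\xi)$ whenever $|\xi_j|<\alpha$ for all $j\ge k$.

Let $u$ be a minimizer in the definition of $J_k(\xi)$. By (20), $u_j=0$ for $j>k$. Also $|\xi_k-u_k|<1$, so (20) gives
$$|u_k|\le\frac{|\phi'(\xi_k-u_k)|}{\phi(\xi_k-u_k)}\le\frac1\sigma.$$
For every $j>k$, it follows that
$$\frac{\phi(\xi_j)}{\phi(\xi_k-u_k)}\le\frac{1+\sigma+1/\sigma}{1+\sigma-2/\sigma}\le1+\frac3{\sigma^2}\le\frac{w_k}{w_j}.$$
Thus $P_m(\xi-u)=P_k(\xi-u)$, which gives $J_m(\xi)\le J_k(\xi)$. The reverse inequality holds because $P_m\ge P_k$. This proves the claim.

The rule is now as follows. For $k\le m$, the $k$-th query to component $i$ reveals $\xi^{(i)}_k$ and uses $\widehat g=\tau_0J_k(\xi^{(i)})$. Later queries to that component use $g_i$ itself.

**Step 4: Counting.** After fewer than $nm/2$ queries, the last coordinate is unrevealed in more than half of the blocks. By Lemma 8 and (21), the output then has gap greater than $\varepsilon$ with probability at least $0.99$. Hence
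$$N_{\rm det}\ge N_{\rm rand}\ge\frac{nm}2\ge\frac n{240}\min\big\{b\sqrt\Lambda,\ b^{6/5}\big\}=\Omega\big(T/\mathcal L^{6/5}\big).\tag{22}$$

The maximum of finitely many lower bounds is at least a constant fraction of their sum. Combining (18), (19) and (22) proves Theorem 4. ∎
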